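# Sinkhorn Distributionally Robust Safety Constraints: The Price of Affine Feedback and Exponential Lower Bounds for Nonlinear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distributionally robust (DR) controllers with safety constraints are designed over affine policies. We ask what this restriction costs and whether nonlinear basis functions can recover the loss. We consider individual two-sided conditional value-at-risk (CVaR) constraints centered on a nominal trajectory, a quadratic transport cost, and a Gaussian reference measure. The radius exceeds its least feasible value by $r\epsilon$, where $\epsilon$ is the regularization parameter and $r$ is at least the risk level $\gamma$.

We first show that, if some causal policy is safe, then an affine policy is safe once the constraints are widened by the factor $\sqrt{2/\pi}\,(\kappa+\Delta)$. Here $\kappa=\kappa(\gamma,r)$ is the worst-case CVaR of a scalar Gaussian, and $\Delta$ measures the spread of the samples. We then prove a lower bound for fixed $\gamma$ and $r$, noise dimension $s\to\infty$, and at most $s/2$ samples. There is a plant that has a safe policy, but on which every policy built from $e^{o(s)}$ basis functions needs the factor $\sqrt{2/\pi}\,\kappa-o(1)$, however the functions are chosen. For a single sample the two bounds coincide, and $e^{O(s)}$ functions bring the factor arbitrarily close to one. If the basis is fixed in advance and has $e^{o(\sqrt s)}$ elements, the lower bound already holds on a plant of polynomial size.

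## I. Introduction

Controllers for safety-critical systems must often be designed from a few noise samples. DR control addresses this by imposing the safety requirements under every distribution in an ambiguity set. Cescon, Martin, and Ferrari-Trecate [1] build this set from the Sinkhorn discrepancy [2], which combines the samples with a prior, and express safety through worst-case CVaR constraints. To obtain a convex program they search over affine policies. They motivate this choice by the optimality of linear policies in Sinkhorn DR linear quadratic control with Gaussian centers [3].

That theorem, like its Wasserstein counterparts [4], [5], concerns unconstrained problems. With constraints, affine policies are known to be optimal under special structure [6]. In two-stage robust optimization, their loss can grow polynomially with the dimension [7], [8]. The usual remedy keeps the design convex by letting each input be a linear combination of nonlinear basis functions [9]. Common choices are saturations [10], monomials [11], and piecewise affine liftings [12]. One would expect a moderately large basis to recover part of the loss.

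*Contributions:* We show that this expectation fails in the worst case over plants. We treat centered two-sided constraints and radii $\rho\ge\rho_{\min}+\gamma\epsilon$, where $\rho_{\min}$ is the least feasible radius. The *price* of a policy class is the factor by which the constraints must be widened for the class to contain a safe policy whenever a safe causal policy exists. In the asymptotic statements below, $\gamma$ and $r=(\rho-\rho_{\min})/\epsilon$ are fixed and there are at most $s/2$ samples.

1. The price of affine output feedback is at most $\sqrt{2/\pi}\,(\kappa+\Delta)$, for any horizon and any number of constraints (Theorem 1).
2. Policies with $e^{o(s)}$ basis functions have price at least $\sqrt{2/\pi}\,\kappa-o(1)$, even if the functions are chosen with knowledge of the plant (Theorem 2).
3. For a basis of size $e^{o(\sqrt s)}$ chosen in advance, the same lower bound holds on a plant with at most $s^2$ inputs and constraints (Theorem 3).
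4. For a single sample, $e^{O(s)}$ basis functions reduce the price to $1+\delta$, for any fixed $\delta>0$ (Proposition 2).

For a single sample, $\Delta=0$ and the ambiguity set is a relative entropy ball around a Gaussian. The price then has the same limit for every basis size between $s+1$ and $e^{o(s)}$. The bounds also match for several samples if their variance is small relative to $\rho-\rho_{\min}$ (Corollary 1).

The closest result we know in optimization is due to El Housni and Goyal [13]. For a class of two-stage robust problems, they show that piecewise static policies with polynomially many pieces do not significantly improve on static ones. Our bound covers arbitrary basis functions, extends to all subexponential sizes, and identifies the constant.

Our proof reduces the problem to bounding the norm of low-rank operators that fix the linear functions. Figiel, Johnson, and Schechtman [14] proved exponential rank bounds for such operators on $L^1$, and Bourgain [15] studied related questions on $L^p$ through multipliers. In $L^1$, increasing the rank reduces the attainable norm gradually. For the norm induced by the Sinkhorn constraint, we show that subexponential rank gains nothing in the limit. Theorem 3 also draws on an idea from learning theory: along a random direction, a fixed space of features represents only low-degree functions [16], [17].

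Section II fixes the setting. Section III studies the worst-case CVaR as a norm. Section IV contains the control results and the proof of the main lower bound. The other proofs are in the appendices.

*Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms. A density is a random variable $\varphi\ge0$ with $\mathbb E\varphi=1$, and $H(\varphi)=\mathbb E[\varphi\log\varphi]$ is its relative entropy. The variable $G$ is standard normal, and $\beta=\mathbb E|G|=\sqrt{2/\pi}$. The letter $C$ denotes universal constants.

## II. Preliminaries

Let $\hat{\mathbb P}$ be the empirical distribution of $N$ noise trajectories in $\mathbb R^s$, with covariance $\hat\Sigma$. Let $\nu=\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, and let $\epsilon>0$.

**Definition 1** (Sinkhorn ambiguity set [1], [2]). The set $\mathbb B$ consists of the second marginals of all joint laws $\Pi$ that have first marginal $\hat{\mathbb P}$ and satisfy
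$$
\mathbb E_{(x,w)\sim\Pi}|x-w|^2+\epsilon\,\mathrm{KL}(\Pi\,\|\,\hat{\mathbb P}\times\nu)\le\rho. \tag{1}
$$

The least radius for which $\mathbb B$ is nonempty is
$$
\rho_{\min}=-\epsilon\,\mathbb E_{x\sim\hat{\mathbb P}}\log\mathbb E_{w\sim\nu}\,e^{-|x-w|^2/\epsilon}.
$$
We call $r=(\rho-\rho_{\min})/\epsilon$ the entropic budget.

**Definition 2** (CVaR). For an integrable loss $f$,
$$
\mathrm{CVaR}^{\mathbb Q}_\gamma(f)=\inf_{t\in\mathbb R}\ t+\tfrac1\gamma\mathbb E_{\mathbb Q}(f-t)_+
=\sup\{\mathbb E_{\mathbb Q}[\psi f]:0\le\psi\le\tfrac1\gamma,\ \mathbb E_{\mathbb Q}\psi=1\}.
$$

The following assumption is in force throughout.

**Assumption 1.** We have $\gamma\in(0,1)$ and $r\ge\gamma$.

Our bounds involve the scalar constants
$$
\kappa=\sup_{\mathrm{KL}(\mathbb Q\|\mathcal N(0,1))\le r}\mathrm{CVaR}^{\mathbb Q}_\gamma(G),\qquad
\kappa_-=\sqrt{\frac{2r}{\gamma}},\qquad
\kappa_+=\sqrt{\frac{2r}\gamma+2\log\frac e\gamma}. \tag{2}
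$$
Lemma 2 shows that $\kappa_-\le\kappa\le\kappa_+$. With $S=(\frac2\epsilon I+\Sigma^{-1})^{-1}$, the spread of the samples is measured by
$$
\Delta=\frac2\epsilon\sqrt{\frac{\lambda_{\max}(S^{1/2}\hat\Sigma S^{1/2})}{\gamma}}
\ \le\ \kappa_-\sqrt{\frac{\lambda_{\max}(\hat\Sigma)}{\rho-\rho_{\min}}}. \tag{3}
$$
The inequality holds because $S\preceq\frac\epsilon2I$.

**Example 1.** Take $\gamma=0.3$, as in [1, Section V]. For $r=1$, $10$, and $100$, the factor $\beta\kappa$ lies in $[2.06,2.66]$, $[6.51,6.73]$, and $[20.60,20.67]$, respectively.

## III. Properties of the Sinkhorn worst-case CVaR

Let $X\sim\hat{\mathbb P}$ and $g\sim\mathcal N(0,I_s)$ be independent, and set
$$
w=S\big(\tfrac2\epsilon X+\Sigma^{-1}m\big)+S^{1/2}g.
$$
Expectations without a subscript refer to $(X,g)$. Let $\bar w=\mathbb Ew$. The whitened noise is
$$
\tilde w=S^{-1/2}(w-\bar w)=Y+g,\qquad Y=\tfrac2\epsilon S^{1/2}(X-\mathbb EX).
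$$

Let $\mathcal A$ be the set of densities $\varphi$ for which there is a density $q\ge\gamma\varphi$ with $\mathbb E[q\mid X]=1$ and $H(q)\le r$. For $f$ integrable against all such $q$, define
$$
R(f)=\sup_{\varphi\in\mathcal A}\mathbb E[\varphi f],\qquad \|f\|_{\mathbb B}=\max\{R(f),R(-f)\}. \tag{4}
$$
The next lemma restates the relative entropy description of $\mathbb B$ from [2]. The proofs for this section are in Appendix II.

**Lemma 1.** If $f$ is a function of $w$, then $R(f)=\sup_{\mathbb Q\in\mathbb B}\mathrm{CVaR}^{\mathbb Q}_\gamma(f)$. Moreover, $\|\cdot\|_{\mathbb B}$ is a norm on the random variables for which it is finite.

**Lemma 2.** The following statements hold.

1. Every density $\varphi$ that depends only on $g$ and has $H(\varphi)\le\kappa_-^2/2$ belongs to $\mathcal A$. Every $\varphi\in\mathcal A$ has $H(\varphi)\le\kappa_+^2/2$.
2. If $F$ is 1-Lipschitz, then $R(F(g))\le\mathbb EF(g)+\kappa_+$. For unit $\theta$, we have $\|\theta^\top g\|_{\mathbb B}=\kappa\in[\kappa_-,\kappa_+]$ and $\|\theta^\top\tilde w\|_{\mathbb B}\le\kappa+\Delta$.
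3. We have $|\mathbb E[fg]|\le\beta\|f\|_{\mathbb B}$. For every square-integrable function $h$ of $g$, we have $|\mathbb E[fh]|\le3\|h\|_2\|f\|_{\mathbb B}$.
4. For each $\delta>0$ there is a finite partition of $\mathbb R$, depending only on $(\delta,\gamma,r)$, with the following property. If $\bar g_i$ is the conditional mean of $g_i$ given its cell, then $\|\theta^\top(g-\bar g)\|_{\mathbb B}\le\delta$ for all unit $\theta$.

### A. Responses along a direction

The lower bounds use the noise directions in which the samples do not vary. Let $d=s-N+1$ and suppose that $d\ge3$. The values of $Y$ span at most $N-1$ dimensions, so there is $U\in\mathbb R^{d\times s}$ with orthonormal rows and $UY=0$. Define
$$
v=U\tilde w=Ug\sim\mathcal N(0,I_d),\qquad \xi=v/|v|.
$$
Let $D_j$ be the dimension of the space of spherical harmonics of degree $j$ on the unit sphere of $\mathbb R^d$. Let $Z_j(\theta^\top\xi)$ be its reproducing kernel. Appendix I lists the facts about these objects that we use.

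**Definition 3** (Test family). A test family with bound $W$ consists of a distribution of unit vectors $\theta\in\mathbb R^d$ and random variables $f_\theta$ with $\|f_\theta\|_{\mathbb B}\le W$. Its coefficients are
$$
c_j=\mathbb E_\theta\,\mathbb E\big[Z_j(\theta^\top\xi)f_\theta\big].
$$

One should think of $f_\theta$ as a constrained signal and of $c_1/\sqrt d$ as its average gain in the direction $\theta$. A relay has gain about $\beta$ and norm one. The next result shows that, if the higher odd coefficients are small, the norm is at least about $\kappa$ times the gain.

**Proposition 1.** Consider a test family with bound $W>0$.

1. For real $a$ with $|a|\le1/2$,
$$
\Big|\sum_{j\text{ odd}}c_ja^j\Big|\le W\max\Big\{1,\frac{da^2(1+3|a|)}{\kappa_-^2}\Big\}\le W\Big(1+\frac{3da^2}{\kappa_-^2}\Big). \tag{5}
$$

Suppose in addition that $a_0:=\kappa_-/\sqrt d\le1/2$ and
$$
\sum_{j\ge3,\ j\text{ odd}}|c_j|\,a_0^j\le\vartheta W. \tag{6}
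$$

2. Then $W\ge\dfrac{\kappa_-}{(1+\vartheta)(1+3a_0)}\,\dfrac{|c_1|}{\sqrt d}$.
3. Along any sequence with $\gamma,r$ fixed, $d\to\infty$, and $\vartheta\to0$, we have $W\ge(\kappa-o(1))\,|c_1|/\sqrt d$.

Inequality (5) reflects the entropic budget. The adversary can move mass of order $t^{-2}$ to distance $t$, so a signal of finite norm can respond at most quadratically to a shift of the noise.

## IV. The price of restricted feedback

We first describe the control problem and bound the price of affine policies. We then prove the lower bounds and a converse.

### A. Problem setup

As in [1], consider the system
$$
x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_t=C_tx_t+F_tw_t \tag{7}
$$
over a finite horizon. The vector $w\in\mathbb R^s$ stacks $x_0$ and the disturbances. A *policy* $\pi$ is a sequence of Borel maps $u_t=\pi_t(y_{0:t})$ whose inputs are integrable under every $\mathbb Q\in\mathbb B$.

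A *plant* is a system (7) together with finitely many constraints $|z_i|\le1$, where each $z_i$ is an affine function of the states and inputs. The plant is *centered* if some open-loop input $\bar u$ gives $z=0$ when $w=\bar w$. The constraints then describe a symmetric tube around a nominal trajectory.

The DR safety constraints [1, (11b)], widened by a factor $\lambda$, read
$$
\sup_{\mathbb Q\in\mathbb B}\mathrm{CVaR}^{\mathbb Q}_\gamma(\pm z_i-\lambda)\le0\quad\text{for all }i\text{ and both signs}. \tag{8}
$$
By Lemma 1, (8) holds exactly when $V(\pi):=\max_i\|z_i\|_{\mathbb B}\le\lambda$. The policy is *safe* if $V(\pi)\le1$.

**Remark 1.** We work with (8) itself and do not use the reformulation in [1, Proposition 3]. Its proof exchanges an expectation with a maximum over affine pieces, which in general gives only an inequality when $\epsilon>0$.

**Definition 4** (Rank and price). The *rank* of a policy is the dimension of the span of all its input coordinates, viewed as functions of $w$. Let $V_\star$, $V_{\rm aff}$, and $V_M$ be the infima of $V(\pi)$ over all policies, affine policies, and policies of rank at most $M$, respectively. The prices $\Lambda_{\rm aff}$ and $\Lambda_M$ are the least constants such that $V_{\rm aff}\le\Lambda_{\rm aff}V_\star$ and $V_M\le\Lambda_MV_\star$ for every centered plant.

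A policy whose inputs are linear combinations of $M$ basis functions has rank at most $M$. This covers the parametrizations in [9]–[12]. Affine policies have rank at most $s+1$, and piecewise affine policies with $k$ pieces have rank at most $k(s+1)$.

### B. Affine policies

The upper bound follows by replacing a policy with its statistical linearization [20] with respect to $g$. The proof is in Appendix III-A.

**Theorem 1.** Under Assumption 1, every centered plant satisfies
$$
V_{\rm aff}\le\beta(\kappa+\Delta)\,V_\star .
$$
For plants that are not centered, the same holds with the factor $1+\beta(\kappa+\Delta)$.

### C. Policies of subexponential rank

Our main result shows that the term $\beta\kappa$ persists until the rank is exponential.

**Theorem 2.** Let Assumption 1 hold and $d=s-N+1\ge3$. There is a centered plant of horizon one that has a safe policy and satisfies, for every $M$,
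$$
V_M\ge\beta\kappa_-\left(1-C\kappa_+\sqrt{\frac{\log(M+d)}{d}}\right). \tag{9}
$$
If $\gamma$ and $r$ are fixed, $d\to\infty$, and $\log M=o(d)$, then $V_M\ge\beta\kappa-o(1)$.

The plant is built so that each policy defines a linear operator, whose traces we collect in an odd polynomial $\Theta$. Low rank limits the growth of $\Theta$ on a complex disc, and (5) limits its growth on the imaginary axis. Together, these bounds force $\Theta$ to be almost linear.

*Proof.*

*Step 1: The plant.* Choose an odd polynomial $\chi$ with $|\chi|\le1$ on $[-1,1]$ and
$$
\mathbb E[\xi_1\chi(\xi_1)]\ge(1-1/d)\,\mathbb E|\xi_1|.
$$
Such a polynomial is obtained by approximating the sign function. Choose $J\ge\deg\chi$ with $\sum_{j>J}2^{-j}D_j\le1/2$. Let $\mathcal E$ be the span of the spherical harmonics of odd degree at most $J$, with the supremum norm. Let $e_1,e_2,\dots$ be a basis of the part of degree at least three.

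Take $x_0=y_0=w$, with one input $u_n$ for each $e_n$. For $f\in\mathcal E$, write $f(\xi)=\sqrt d\,a^\top\xi+\sum_nb_ne_n(\xi)$ and set
$$
\mathcal Tf=a^\top v+\sum_nb_nu_n .
$$
The constrained signals are $\mathcal Tf/(1+\kappa_+/\sqrt d)$, where $f$ ranges over a finite $1/d$-net of the unit sphere of $\mathcal E$. This plant is centered.

The policy $u_n=|v|e_n(\xi)/\sqrt d$ gives $\mathcal Tf=|v|f(\xi)/\sqrt d$. It is safe because $R(|v|)\le\sqrt d+\kappa_+$ by Lemma 2.

Now fix any policy of rank at most $M$ with $V(\pi)<\infty$. Then $\mathcal T$ is a linear map of rank at most $M+d$. By the choice of the net, its norm $W$ from $\|\cdot\|_\infty$ to $\|\cdot\|_{\mathbb B}$ satisfies
$$
(1-1/d)\,W\le(1+\kappa_+/\sqrt d)\,V(\pi). \tag{10}
$$
Put $\ell=\lceil\log(M+d)\rceil$ and $\tau=\sqrt{\ell/d}$. We may assume $\kappa_+\tau\le1/4$, since otherwise (9) is vacuous for large $C$. In particular, $\tau\le1/4$, $d\ge16$, and $a_0=\kappa_-/\sqrt d\le\kappa_-\tau\le1/4$.

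*Step 2: Traces.* Let $(Y_{jn})_n$ be an orthonormal basis of the harmonics of degree $j$. For odd $j\le J$, define
$$
t_j=\sum_n\mathbb E[Y_{jn}(\xi)\,\mathcal TY_{jn}],\qquad \Theta(z)=\sum_{j\le J,\ j\text{ odd}}t_jz^j .
$$
Given $h=\sum_{j\le J,\ j\text{ odd}}\alpha_jZ_j$, take $\theta$ uniform and $f_\theta=\mathcal T[h(\theta^\top\cdot)]$. This is a test family with bound $W\|h\|_\infty$. Expanding $Z_j(\theta^\top\xi)=\sum_nY_{jn}(\theta)Y_{jn}(\xi)$ and averaging over $\theta$ gives
$$
c_j=\alpha_jt_j\quad\text{for odd }j\le J,\qquad c_j=0\quad\text{otherwise}. \tag{11}
$$
This step is the classical averaging of an operator over a group [24].

*Step 3: A bound on a disc.* By Auerbach's lemma, $\mathcal T=\sum_k\phi_k(\cdot)f^k$ with at most $e^\ell$ terms, where $\|f^k\|_{\mathbb B}=1$ and $|\phi_k(f)|\le W\|f\|_\infty$. Let $f^k_j(\theta)=\mathbb E[Z_j(\theta^\top\xi)f^k]$. Then $t_j=\sum_k\phi_k(f_j^k)$, and Lemma 2(3) gives $\|f^k_j\|_\infty\le3\sqrt{D_j}$. Hence
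$$
|t_j|\le3We^\ell\sqrt{D_j}. \tag{12}
$$
By the Cauchy–Schwarz inequality and (16),
$$
\sum_{j\ge1}\sqrt{D_j}\,\tau^j\le\Big(\sum_{j\ge1}4^{-j}\Big)^{1/2}(1-4\tau^2)^{-d/2}\le e^{3\ell}.
$$
Therefore $|\Theta(z)|\le3We^{4\ell}$ for complex $|z|\le\tau$.

*Step 4: A bound on the imaginary axis.* For $0<b\le1/2$, the Poisson kernel (15) satisfies
$$
|p_{\mathrm ib}(u)|=\frac{1+b^2}{|1-b^2-2\mathrm ibu|^{d/2}}\le\tfrac54e^{db^2},\qquad u\in[-1,1].
$$
The function $h=\sum_{j\le J,\ j\text{ odd}}\mathrm i^{\,j-1}b^jZ_j$ is a truncation of $\operatorname{Im}p_{\mathrm ib}$. The choice of $J$ thus gives $\|h\|_\infty\le2e^{db^2}$. By (11) and (5),
$$
|\Theta(\mathrm iab)|\le2We^{db^2}\big(1+3da^2/\kappa_-^2\big),\qquad -\tfrac12\le a\le\tfrac12 .
$$
For real $|x|\le1/4$, choose $b=\max\{d^{-1/2},2|x|\}$ and $a=x/b$. Then $|a|\le1/2$, $a^2\le dx^2$, and $db^2\le1+4dx^2$. Since $6e<17$,
$$
|\Theta(\mathrm ix)|\le17We^{4dx^2}\big(1+(dx/\kappa_-)^2\big). \tag{13}
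$$

*Step 5: The higher traces are small.* Let $F(z)=\Theta(\mathrm iz)e^{-4dz^2}/(17W)$. By Step 3, $|F|\le e^{8\ell}$ on the disc $|z|\le\tau$. By (13), $|F(x)|\le1+(dx/\kappa_-)^2$ on its real diameter. We apply Lemma 3 of Appendix I and use $4d|z|^2\le4\ell|z|/\tau$ to obtain
$$
|\Theta(z)|\le17W\big(1+d|z|/\kappa_-\big)^2e^{20\ell|z|/\tau},\qquad|z|\le\tau .
$$
For $j\le\ell$, Cauchy's estimate on the circle of radius $j\tau/\ell=j/(d\tau)$ yields
$$
|t_j|\le17W\Big(\frac{2j}{\kappa_-\tau}\Big)^2e^{20j}\Big(\frac{d\tau}{j}\Big)^j. \tag{14}
$$

*Step 6: Conclusion.* Apply Step 2 to $h=\chi=\sum_j\alpha_jZ_j$. The resulting test family has bound $W$. We have $\alpha_1=\mathbb E[\xi_1\chi(\xi_1)]$ and $t_1=\sqrt d\,\mathbb E|v|$. Since $\mathbb E|v|\,\mathbb E|\xi_1|=\beta$, it follows that
$$
c_1/\sqrt d\ge(1-1/d)\beta .
$$
Next, $\sum_j\alpha_j^2D_j\le1$, so $|\alpha_j|\le D_j^{-1/2}\le(j/d)^{j/2}$. For $3\le j\le\ell$, (14) gives
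$$
|c_j|a_0^j\le68\,W\,j^2e^{20j}j^{-j/2}(\kappa_-\tau)^{j-2}.
$$
These terms sum to at most $CW\kappa_-\tau$. For $j>\ell$, (12) gives $|c_j|\le3We^\ell$. Since $a_0\le1/e$, the corresponding terms sum to at most $6Wa_0$.

Thus (6) holds with $\vartheta=C\kappa_-\tau$. Parts 2 and 3 of Proposition 1, combined with (10), give the two claims. ∎

### D. Plants of polynomial size

The plant of Theorem 2 is very large. This is unavoidable when the basis may depend on the plant, because the rank of a policy never exceeds the number of input coordinates. In most designs, however, the basis is selected first. A small plant then suffices, as shown in Appendix III-B.

**Theorem 3.** Let Assumption 1 hold and $d=s-N+1\ge3$. Let $\mathcal F$ be any $M$-dimensional space of functions of $w$, possibly depending on $\mathbb B$ and $\gamma$. There is a centered plant of horizon one, with at most $d^2$ inputs and $d^2$ constraints, that has a safe policy, while every policy with inputs in $\mathcal F$ satisfies
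$$
V(\pi)\ge\beta\kappa_-\Big(1-C\kappa_+\frac{\log(M+d)}{\sqrt d}\Big).
$$
If $\gamma$ and $r$ are fixed, $d\to\infty$, and $\log M=o(\sqrt d)$, then every such policy satisfies $V(\pi)\ge\beta\kappa-o(1)$.

In both theorems, appending the noiseless step $x_1=z$ turns the constraints into a terminal box on the state. This is the type of constraint used in [1, Section V].

### E. Matching bounds

The next result, proved in Appendix III-C, shows that the exponential scale in Theorem 2 is the right one.

**Proposition 2.** Let Assumption 1 hold and $N=1$. For each $\delta>0$ there is an integer $k=k(\delta,\gamma,r)$ such that $V_M\le(1+\delta)V_\star$ for every plant whenever $M\ge k^s+s$.

**Corollary 1.** Fix $\gamma$ and let $s\to\infty$, under Assumption 1.

1. Suppose that $N\le s/2$, that $\Delta/\kappa\to0$, and that $r$ is constant or tends to infinity. If $M\ge s+1$ and $r\log M=o(s)$, then
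$$
\frac{\Lambda_{\rm aff}}{\beta\kappa}\to1\qquad\text{and}\qquad\frac{\Lambda_M}{\beta\kappa}\to1 .
$$
2. If $N=1$, $r$ is constant, and $(\log M)/s\to\infty$, then $\Lambda_M\to1$.

*Proof.* In part 1, Theorem 1 gives $\Lambda_M\le\Lambda_{\rm aff}\le\beta(\kappa+\Delta)$. For constant $r$, the lower bound is the second claim of Theorem 2. For $r\to\infty$, it follows from (9), since $d\ge s/2$, $\kappa_+^2=O(r)$, and $\kappa_-/\kappa\to1$. Part 2 follows from Proposition 2. ∎

By (3), the condition $\Delta/\kappa\to0$ holds if $N=1$ or if $\lambda_{\max}(\hat\Sigma)=o(\rho-\rho_{\min})$. When $r\to\infty$, the common price in part 1 is asymptotic to
$$
2\sqrt{\frac{\rho-\rho_{\min}}{\pi\gamma\epsilon}} .
$$

**Remark 2.** These results concern feasibility of individual two-sided constraints, and not the optimal quadratic cost. The lower bounds are worst-case statements with a large, unoptimized constant $C$. They do not exclude gains from nonlinear basis functions on a particular plant. When $\Delta$ is not small relative to $\kappa$, a gap remains between the bounds $\beta\kappa$ and $\beta(\kappa+\Delta)$.

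## V. Conclusion

We bounded the loss caused by restricting Sinkhorn DR control to affine feedback, for centered two-sided CVaR constraints and $r\ge\gamma$. For a single sample and a fixed entropic budget, the worst-case loss tends to $\sqrt{2/\pi}\,\kappa$ as the noise dimension grows. No subexponential number of basis functions lowers this limit, while exponentially many bring it arbitrarily close to one. In this setting, the affine parametrization of [1] is therefore asymptotically optimal, in the worst case, among all linear parametrizations of subexponential size.

Two questions remain open: the exact price for widely spread samples, and whether the exponent $\sqrt s$ can be raised for plants of polynomial size.

## Appendix I. Auxiliary results

*Entropy.* The functional $H$ is convex, does not increase under conditional expectation, and satisfies $H(\varphi)\le\log\mathbb E\varphi^2$. For $\lambda>0$, the entropy inequality states that
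$$
\lambda\,\mathbb E[\varphi f]\le H(\varphi)+\log\mathbb Ee^{\lambda f}.
$$
For 1-Lipschitz $F$, Gaussian concentration gives $\log\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le\lambda^2/2$.

*Auerbach's lemma* [23]. Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

*Spherical harmonics* [18, Chapter 5]. Equip the sphere with the uniform probability measure. For an orthonormal basis $(Y_{jn})_n$ of the harmonics of degree $j$, we have $Z_j(\theta^\top\xi)=\sum_nY_{jn}(\theta)Y_{jn}(\xi)$. The polynomial $Z_j$ has degree $j$, the parity of $j$, and a positive leading coefficient. It satisfies $|Z_j|\le Z_j(1)=D_j=\mathbb EZ_j(\xi_1)^2$ on $[-1,1]$, and $Z_1(u)=du$. The Poisson kernel is
$$
p_a(u)=\frac{1-a^2}{(1-2au+a^2)^{d/2}}=\sum_{j\ge0}a^jZ_j(u),\qquad u\in[-1,1]. \tag{15}
$$
This holds for real $|a|<1$, and by analytic continuation for complex $|a|<1$. For real $a$, the variable $p_a(\theta^\top\xi)$ is a density. Finally, for $j\ge1$ and $0\le a<1$,
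$$
D_j=\frac{(d+2j-2)(d+j-3)!}{j!\,(d-2)!}\ge\frac{d^j}{j!}\ge\Big(\frac dj\Big)^j,\qquad
\sum_{j\ge0}D_ja^j=p_a(1)\le(1-a)^{-d}. \tag{16}
$$

We also need the following form of the classical two-constants theorem.

**Lemma 3.** Let $\ell\ge0$ and $b,\tau>0$. Let $F$ be analytic near the disc $|z|\le\tau$. Suppose that $|F|\le e^\ell$ on the disc and $|F(x)|\le1+(x/b)^2$ for $x\in[-\tau,\tau]$. Then
$$
|F(z)|\le(1+|z|/b)^2e^{2\ell|z|/\tau},\qquad|z|\le\tau .
$$

*Proof.* On the upper half-disc, $|1-\mathrm iz/b|\ge1$. The subharmonic function $\log|F(z)/(1-\mathrm iz/b)^2|$ is therefore at most $0$ on the diameter and at most $\ell$ on the arc. The bounded harmonic function $\frac2\pi\arg\frac{\tau+z}{\tau-z}$ equals $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arcsin(|z|/\tau)\le2|z|/\tau$. The maximum principle gives the claim on the upper half-disc, and the lower half-disc is symmetric. ∎

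## Appendix II. Proofs for Section III

### A. Proof of Lemma 1

Completing the square shows that $e^{-|x-w|^2/\epsilon}\nu(\mathrm dw)$ is proportional to the law of $w$ given $X=x$. If $\Pi_0$ denotes the law of $(X,w)$, the left side of (1) therefore equals $\rho_{\min}+\epsilon\,\mathrm{KL}(\Pi\|\Pi_0)$. The admissible joint laws are thus $q\,\Pi_0$, where $\mathbb E[q\mid X]=1$ and $H(q)\le r$. Setting $\varphi=q\psi$ in Definition 2 gives the first claim.

By (4), $\|\cdot\|_{\mathbb B}$ is a seminorm. Taking $q=1$ and using $\gamma<1$ shows that $R(f)\ge\mathbb Ef$, with strict inequality unless $f$ is almost surely constant. Hence $\|f\|_{\mathbb B}=0$ implies $f=0$ almost surely. ∎

### B. Proof of Lemma 2

*Part 1.* Suppose that $\varphi$ depends only on $g$ and $H(\varphi)\le r/\gamma$. Then $q=\gamma\varphi+1-\gamma$ satisfies $\mathbb E[q\mid X]=1$ and $H(q)\le r$, so $\varphi\in\mathcal A$.

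Conversely, for $\varphi\in\mathcal A$, write $q=\gamma\varphi+(1-\gamma)\psi$ with $\psi$ a density. Then
$$
r\ge\gamma\,\mathbb E[\varphi\log(\gamma\varphi)]+(1-\gamma)\,\mathbb E[\psi\log((1-\gamma)\psi)]\ge\gamma H(\varphi)+\gamma\log\gamma-\gamma .
$$
This is the bound $H(\varphi)\le\kappa_+^2/2$.

*Part 2.* The Lipschitz bound follows from part 1, the entropy inequality with $\lambda=\kappa_+$, and Gaussian concentration.

Under any admissible $q$, the law of $\theta^\top g$ has relative entropy at most $r$. Every such law arises from a $q$ that depends only on $\theta^\top g$. Hence $R(\pm\theta^\top g)=\kappa$, and $\kappa\le\kappa_+$. The density $\exp(\kappa_-\theta^\top g-\kappa_-^2/2)$ lies in $\mathcal A$ by part 1, so $\kappa\ge\kappa_-$.

For $\varphi\in\mathcal A$, the density $\mathbb E[\varphi\mid X]$ is at most $1/\gamma$, so its $L^2$ norm is at most $\gamma^{-1/2}$. The Cauchy–Schwarz inequality gives $\|\theta^\top Y\|_{\mathbb B}\le\Delta$. The last claim follows from the triangle inequality.

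*Part 3.* For unit $\theta$, consider the Rayleigh densities $\varphi_\pm=\sqrt{2\pi}\,(\pm\theta^\top g)_+$. They satisfy
$$
H(\varphi_\pm)=\tfrac12(\log4\pi-\gamma_{\rm E})<1\le\kappa_-^2/2,
$$
where $\gamma_{\rm E}$ is Euler's constant. Both therefore belong to $\mathcal A$. Since $\theta^\top g=(\varphi_+-\varphi_-)/\sqrt{2\pi}$, we obtain $|\mathbb E[f\,\theta^\top g]|\le\beta\|f\|_{\mathbb B}$.

Now let $\|h\|_2=1$, with positive and negative parts $h_\pm$. The densities $\psi_\pm=(1+h_\pm)/(1+\mathbb Eh_\pm)$ satisfy $\mathbb E\psi_\pm^2\le2$, so they belong to $\mathcal A$. The identity
$$
h=(1+\mathbb Eh_+)\psi_+-(1+\mathbb Eh_-)\psi_-
$$
gives $|\mathbb E[fh]|\le(2+\mathbb E|h|)\|f\|_{\mathbb B}\le3\|f\|_{\mathbb B}$.

*Part 4.* Divide $[-n,n]$ into intervals of length $1/n$ and add the two remaining half-lines. The error $\zeta=g_1-\bar g_1$ has mean zero. It satisfies $|\zeta|\le1/n$ when $|g_1|\le n$, and $|\zeta|\le|g_1|+1$ otherwise. For fixed $\lambda$, it follows that $\omega_n:=\mathbb E[\zeta^2e^{\lambda|\zeta|}]\to0$.

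For $|a|\le\lambda$, Taylor's formula gives $\log\mathbb Ee^{a\zeta}\le a^2\omega_n/2$. By independence of the coordinates and the entropy inequality,
$$
\|\theta^\top(g-\bar g)\|_{\mathbb B}\le\frac{\kappa_+^2}{2\lambda}+\frac{\lambda\omega_n}2 .
$$
Take $\lambda=\kappa_+^2/\delta$ and then $n$ large. ∎

### C. Proof of Proposition 1

*Part 1.* We first bound the entropy of $p_a=p_a(\theta^\top\xi)$. By symmetry, let $0\le a\le1/2$. The generating function of the Chebyshev polynomials gives
$$
-\tfrac12\log(1-2au+a^2)\le au+\tfrac{a^2}2(2u^2-1)+\tfrac23a^3 .
$$
The functions $u=\theta^\top\xi$ and $u^2-1/d$ are spherical harmonics of degrees one and two. By (15), their means under $p_a$ are $a$ and $a^2(1-1/d)$. Using also $\log(1-a^2)\le-a^2$, we obtain
$$
H(p_a)\le\tfrac12da^2+da^4+\tfrac23da^3\le\tfrac12da^2(1+3a).
$$
Let $1/\mu$ be the maximum in (5). By convexity of $H$ and Lemma 2(1), both densities $1-\mu+\mu p_{\pm a}$ belong to $\mathcal A$. Taking their difference gives
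$$
\mu\,|\mathbb E[(p_a-p_{-a})f_\theta]|\le2W.
$$
Averaging over $\theta$ and applying (15) proves (5).

*Part 2.* At $a=a_0/(1+3a_0)$, the maximum in (5) equals one. Together with (6), this gives $|c_1|a\le(1+\vartheta)W$.

*Part 3.* For $h\in L^2(\mathcal N(0,1))$, define
$$
\Phi(h)=W^{-1}\,\mathbb E_\theta\,\mathbb E[h(\theta^\top v)f_\theta].
$$
By Lemma 2(3), this functional has norm at most $3$.

Let $h_j$ be the orthonormal Hermite polynomials. The variables $Z_j(\theta^\top\xi)/\sqrt{D_j}$ are the orthonormal polynomials of $\sqrt d\,\theta^\top\xi$. As $d\to\infty$, we have $\sqrt d\,\theta^\top\xi-\theta^\top v\to0$ in every $L^p$ with $p<\infty$. The moments therefore converge, and so do the coefficients of the orthonormal polynomials. For each fixed $j$, it follows that
$$
\big\|Z_j(\theta^\top\xi)/\sqrt{D_j}-h_j(\theta^\top v)\big\|_2\to0,
\qquad
\Phi(h_j)=\frac{c_j}{W\sqrt{D_j}}+o(1).
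$$
For odd $j\ge3$, (6) and (16) bound the last fraction in absolute value by $\vartheta\,(\sqrt j/\kappa_-)^j$, which tends to zero. Since the norms of $\Phi$ are bounded, every fixed odd $h\in L^2$ satisfies
$$
\Phi(h)=\mathbb E[Gh(G)]\,\frac{c_1}{W\sqrt d}+o(1).
$$

Fix $\delta>0$. By (2), there are densities $\varphi(G)$ and $q(G)\ge\gamma\varphi(G)$ with $H(q)\le r$ and $\mathbb E[G\varphi(G)]\ge\kappa-\delta$. Replace both by their conditional expectations on the partition of Lemma 2(4). Then $\varphi$ is bounded, the constraints still hold, and $\mathbb E[G\varphi(G)]\ge\kappa-2\delta$.

Both $\varphi(\theta^\top v)$ and $\varphi(-\theta^\top v)$ belong to $\mathcal A$. The odd part $h$ of $\varphi$ therefore satisfies $|\Phi(h)|\le1$. Hence
$$
(\kappa-2\delta)\,\frac{|c_1|}{W\sqrt d}\le1+o(1).
$$
Since $\delta$ is arbitrary, the claim follows. ∎

## Appendix III. Proofs for Section IV

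We use the purified outputs $\eta_t$, obtained by subtracting the contribution of past inputs from $y_t$. They are affine functions of $w$ that do not depend on the policy. Causal functions of $y$ and causal functions of $\eta$ generate the same inputs, and this also holds within the affine class; see [19] and [3, Section IV-A]. A policy is thus a choice of $u_t$ as a function of $\Gamma_t\tilde w$, for fixed matrices $\Gamma_t$ with nested row spaces.

### A. Proof of Theorem 1

Define $\mathcal Lf=\mathbb E[fg]^\top\tilde w$. This operator annihilates constants. It fixes linear functions of $\tilde w$, because $\mathbb E[\tilde wg^\top]=I$. By Lemma 2,
$$
\|\mathcal Lf\|_{\mathbb B}\le(\kappa+\Delta)\,|\mathbb E[fg]|\le\beta(\kappa+\Delta)\|f\|_{\mathbb B}.
$$

It also preserves causality. Let $u_t$ be a function of $\Gamma_t(Y+g)$. If $b\in\ker\Gamma_t$, then $b^\top g$ is independent of $(Y,\Gamma_tg)$, so $\mathbb E[u_tg^\top]b=0$. Hence $\mathbb E[u_tg^\top]=K_t\Gamma_t$ for some matrix $K_t$, and $\mathcal Lu_t=K_t\Gamma_t\tilde w$.

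For a centered plant, $z$ is linear in $(\tilde w,u-\bar u)$. The affine policy $\bar u+\mathcal Lu$ therefore produces the signals $\mathcal Lz_i$, which proves the first claim. For a general plant, the policy $\mathbb Eu+\mathcal Lu$ produces $\mathbb Ez_i+\mathcal Lz_i$, and $|\mathbb Ez_i|\le\|z_i\|_{\mathbb B}$. ∎

### B. Proof of Theorem 3

Let $L=d^2$, $\ell=\log(12L(M+d))$, and $\beta'=\beta-8/\sqrt d$. We may assume $\beta'>0$ and $\ell a_0\le1/2$, since otherwise the bound is vacuous for large $C$. Draw independent uniform unit vectors $\theta_1,\dots,\theta_L\in\mathbb R^d$. We need two events.

The first is the standard random embedding of Euclidean space into $\ell_1$ [21]. Symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\sigma_i$,
$$
\mathbb E\sup_{|a|=1}\Big|\frac1L\sum_i|\theta_i^\top a|-\mathbb E|\xi_1|\Big|\le4\,\mathbb E\Big|\frac1L\sum_i\sigma_i\theta_i\Big|\le\frac4d .
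$$
Also, $\mathbb E|\xi_1|=\beta/\mathbb E|v|\ge\beta/\sqrt d$. By Markov's inequality, with probability at least $1/2$,
$$
\frac1d\sum_i|\theta_i^\top a|\ge\beta'\sqrt d\,|a|\qquad\text{for all }a\in\mathbb R^d. \tag{17}
$$

For the second event, let $\mathcal F'$ consist of the elements of finite norm in the span of $\mathcal F$ and $v_1,\dots,v_d$. Let $(f^k)$ be an Auerbach basis of $\mathcal F'$, and put $f_j^k(\theta)=\mathbb E[Z_j(\theta^\top\xi)f^k]$. By Lemma 2(3),
$$
\|f_j^k\|_2^2=\mathbb E[f_j^k(\xi)f^k]\le3\|f_j^k\|_2,
$$
so $\|f_j^k\|_2\le3$. By Markov's inequality, with probability at least $3/4$,
$$
\sum_{i}\sum_{k}\sum_{j\ge1}2^{-j}|f^k_j(\theta_i)|\le12L(M+d)=e^\ell. \tag{18}
$$
Fix vectors $\theta_i$ for which (17) and (18) both hold.

*The plant.* Take $x_0=y_0=w$. Let $z=Pv+Qu\in\mathbb R^L$ be a linear parametrization of all solutions of
$$
\frac1d\sum_i\theta_iz_i=\beta'v. \tag{19}
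$$
The $\theta_i$ span $\mathbb R^d$ by (17), so such a parametrization exists with $u\in\mathbb R^{L-d}$. The constrained signals are $z_i/(1+\kappa_+/\sqrt d)$.

The left side of (17) is the support function of the set $\{\frac1d\sum_i\theta_iz_i:\max_i|z_i|\le1\}$. This set therefore contains the ball of radius $\beta'\sqrt d$. Hence (19) has a solution with $\max_i|z_i|\le|v|/\sqrt d$. Choosing the one of least Euclidean norm defines a Borel policy, which is safe by Lemma 2(2).

*The lower bound.* Consider a policy with inputs in $\mathcal F$ and $V(\pi)<\infty$. Put $W=(1+\kappa_+/\sqrt d)V(\pi)$. Then $z_i\in\mathcal F'$, and the pairs $(\theta_i,z_i)$, with $i$ uniform, form a test family with bound $W$. By (19),
$$
c_1=\mathbb E\Big[\xi^\top\frac1d\sum_i\theta_iz_i\Big]=\beta'\,\mathbb E|v|\ge\beta'\sqrt{d-1}.
$$
In particular, $W>0$.

The coordinates of each $z_i$ in the Auerbach basis are at most $W$ in absolute value. By (18), the function $F(a)=W^{-1}\sum_{j\text{ odd}}c_ja^j$ is therefore bounded by $e^\ell$ for complex $|a|\le1/2$. By (5), it is bounded by $1+3a^2/a_0^2$ on the real diameter. Lemma 3 and Cauchy's estimate on the circle of radius $1/\ell$ give
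$$
|c_j|\le We^4\Big(1+\frac{\sqrt3}{\ell a_0}\Big)^2\ell^j .
$$
Since $\ell a_0\le1/2$, summing over $j\ge3$ shows that (6) holds with $\vartheta=C\ell a_0$. Finally, $\ell\le C\log(M+d)$, so parts 2 and 3 of Proposition 1 give the two claims. ∎

### C. Proof of Proposition 2

For $N=1$ we have $\tilde w=g$, and $\mathcal A$ is invariant under rotations of $g$. Rotate $g$ so that, for each $t$, observing $\Gamma_tg$ amounts to observing an initial segment of its coordinates.

Let $k$ be the number of cells in the partition of Lemma 2(4). Let $\mathcal G$ be the $\sigma$-algebra generated by the cells of $g_1,\dots,g_s$, and define
$$
\mathcal Kf=\mathbb E[f\mid\mathcal G]+\mathbb E[fg]^\top(g-\bar g).
$$
This operator has rank at most $k^s+s$ and fixes all affine functions of $g$. By independence, it maps a function of an initial segment of coordinates to a function of the same segment. For any policy with inputs $u$ and signals $z$, the inputs $\mathcal Ku$ therefore define a policy with signals $\mathcal Kz$.

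The set $\mathcal A$ is closed under conditional expectation, so $\|\mathbb E[f\mid\mathcal G]\|_{\mathbb B}\le\|f\|_{\mathbb B}$. Parts 3 and 4 of Lemma 2 now give
$$
\|\mathcal Kz_i\|_{\mathbb B}\le(1+\beta\delta)\|z_i\|_{\mathbb B}\le(1+\delta)\|z_i\|_{\mathbb B}
$$
for every $i$, which proves the claim. ∎
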